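# Entropic Optimal Transport at Every Temperature, and Convex-Cost Flows, in Nearly Quadratic Time and Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that entropic optimal transport (EOT) on $n$ points can be solved to marginal error $\varepsilon$, at any inverse temperature $\gamma$, with $\widetilde O(n^2)$ operations and $\widetilde O(n)$ memory. The hidden factors are polylogarithmic in $n$, $\gamma$ and $1/\varepsilon$. Up to these factors, a complete high-precision solve needs the time and memory of one Sinkhorn iteration.

The result follows from a randomized algorithm with the same bounds for network flows with arbitrary separable convex Lipschitz costs. An optimal flow may then have $\Theta(n^2)$ nonzero entries, so it cannot be stored. Our algorithm represents it implicitly and repairs its imbalance with temporary flow on a sampled network. In particular, we obtain exact minimum-cost flows with arc capacities in $\widetilde O(n^2)$ time and $\widetilde O(n)$ memory. The previous space-efficient method uses $\widetilde O(n^{3/2})$ memory and reads the input $\widetilde O(\sqrt n)$ times. We also lower the two-party communication cost of minimum-cost flow from $\widetilde O(n^{3/2})$ to $\widetilde O(n)$ bits.

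## 1 INTRODUCTION

In most applications of optimal transport (OT), the cost of moving mass between two points is computed from their coordinates. The cost matrix can then be regenerated at will, even when it is far too large to store. Entropic regularization (Cuturi, 2013) suits this setting because $2n$ dual variables describe the entire plan. Its weakness is slow convergence at low temperature.

The MDOT method of Kemertas et al. (2025a) addresses this weakness by annealing the temperature and solving a warm-started KL projection at each step. It runs in $O(n)$ memory, and its measured running time lies between $n^2$ and $n^{5/2}$. The authors list faster KL projection algorithms as a direction for future work. On the theoretical side, the known solvers with nearly quadratic running time keep data for every matrix entry. The known solvers with small memory pay an extra polynomial factor in $n$, $\gamma$ or $1/\varepsilon$. We show that this trade-off is unnecessary. Our contributions are as follows.

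1. We solve separable convex-cost flow problems on $n$ nodes to high precision with $\widetilde O(n^2)$ operations and $\widetilde O(n)$ memory (Thm. 4.1). This covers OT with general separable regularizers and capacity constraints.
2. We compute the KL projection required by MDOT within these bounds, at any temperature and without a warm start (Cor. 4.2).
3. We compute exact capacitated minimum-cost flows within the same bounds, and with $\widetilde O(n)$ bits of communication when the arcs are divided between two parties (Cor. 4.3).

Sec. 2 fixes notation and Sec. 3 reviews related work. Sec. 4 states the results and develops the algorithm in three layers. Sec. 5 concludes, and all proofs appear in the Appendix.

## 2 Background

**Notation and Definitions.** We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. For a set $E$, $w(E)=\sum_{e\in E}w_e$. Total variation distance is $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. For an arc $e=(i,j)$ and node potentials $y$, let $\partial_e y=y_j-y_i$. The vector $\operatorname{div}x$ records the inflow minus the outflow of a flow $x$, so $\langle\operatorname{div}x,y\rangle=\sum_e x_e\partial_e y$. A *circulation* has zero divergence.

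Given a data bound $U\ge1$ and an accuracy $\varepsilon\in(0,1]$, set
$$\Lambda=\lceil\log_2(nU/\varepsilon)\rceil+\Lambda_0,$$
where $\Lambda_0$ is a sufficiently large absolute integer constant. No constant hidden in $O(\cdot)$ depends on $\Lambda_0$. We may therefore use inequalities such as $O(\Lambda^6)\le\Lambda^7$ and $\Lambda^{O(1)}\le2^\Lambda$. The notation $\widetilde O$ hides factors $\Lambda^{O(1)}$. Arithmetic operations, comparisons, random draws and cost evaluations take unit time. Memory is the count of stored numbers.

### 2.1 Optimal Transport

Let $C\in[0,1]^{n\times n}$, let $\mathbf r,\mathbf c$ be probability vectors, and let $\gamma\ge1$. The EOT dual problem is to minimize
$$g(\mathbf u,\mathbf v)=\sum_{ij}\exp\{u_i+v_j-\gamma C_{ij}\}-\langle\mathbf u,\mathbf r\rangle-\langle\mathbf v,\mathbf c\rangle. \tag{1}$$
The norm $\|\nabla g\|_1$ is the marginal error of the plan $P_{ij}=\exp\{u_i+v_j-\gamma C_{ij}\}$. Driving it below a tolerance is the KL projection step of MDOT.

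### 2.2 Convex-Cost Flows

Consider a loopless directed graph on $n$ nodes with at most one arc per ordered pair. Arc $e$ has a capacity $w_e\in[0,U]$ and a convex, $U$-Lipschitz cost $\phi_e:[0,w_e]\to\mathbb R$. Both are evaluated on demand. Given demands $b$ with $\|b\|_\infty\le U$, the primal problem minimizes $\sum_e\phi_e(x_e)+U\|\operatorname{div}x-b\|_1$. Its dual is
$$\min_{\|y\|_\infty\le U}G(y)=\sum_e\phi_e^*(\partial_e y)-\langle b,y\rangle,\qquad \phi_e^*(t)=\max_{0\le x\le w_e}\{tx-\phi_e(x)\}. \tag{2}$$

We add a *root* $o$, count it among the $n$ nodes, and put $Y=\{y:y_o=0,\ \|y\|_\infty\le U\}$. *Root arcs* join $o$ to every other node in both directions. They have cost $U$ and infinite capacity.

A *linear network* is a loopless multigraph with costs $c_e$ and capacities $w_e$. The *slack* of an arc is $s_e(y)=c_e-\partial_e y$. The cost of a circulation $x$ equals $\sum_e x_es_e(y)$ for every $y$. Root arcs have slack in $[0,2U]$ on $Y$. A network is *listable* if its arcs have distinct integer labels of size $2^{O(\Lambda)}$ and the arcs at any given node can be generated in $\widetilde O(n)$ operations.

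## 3 Related Work

Sinkhorn iteration uses $O(n)$ memory and reaches marginal error $\varepsilon$ in $\widetilde O(n^2\gamma/\varepsilon)$ operations (Dvurechensky et al., 2018). Annealed and second-order variants improve its practical speed (Kemertas et al., 2025a,b; Chin & Schiffer, 2026), but have no bound polylogarithmic in $\gamma$. Box-constrained Newton methods depend polylogarithmically on $1/\varepsilon$ and linearly on $\gamma$ (Cohen et al., 2017).

Minimum-cost flow can be solved in $\widetilde O(n^2)$ time by interior point methods (van den Brand et al., 2021). Chen et al. (2022) obtain almost-linear time for a broad class of convex costs, including EOT. A recent preprint reports near-linear time for linear costs (arXiv:2612.21496). These algorithms keep state for each arc, which takes $\Omega(n^2)$ memory on a dense instance.

With $\widetilde O(n)$ memory, Liu et al. (2020) solve weighted bipartite matching in $\widetilde O(n)$ passes over a dense input. Assadi et al. (2022) approximate OT in $\widetilde O(1/\varepsilon)$ passes. Both problems have sparse optimal solutions.

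The closest work on dense solutions is that of van den Brand et al. (2026), who compute capacitated flows with $\widetilde O(n^{3/2})$ memory and $\widetilde O(\sqrt n)$ passes. Their algorithm works on a stream. Ours reads rows and columns in an adaptive order, so we do not improve their pass bound. For communication, Blikstad et al. (2022) obtain $\widetilde O(n)$ bits when arcs are uncapacitated. With capacities, the previous bound is $\widetilde O(n^{3/2})$ (Gholizadeh & Jiang, 2025; van den Brand et al., 2026).

Several of our ingredients have precedents. Canceling cycles with capacity-dependent tolerances follows Wallacher & Zimmermann (1992) and Chen et al. (2022). Discovering only $\widetilde O(n)$ constraints is the theme of Blikstad et al. (2022). The entropy potential in Lemma 4.6 is adapted from the cut-matching game of Khandekar et al. (2007). Alg. 2 can be viewed as dual averaging (Nesterov, 2009) with a regularizer obtained by constraint sampling, in the spirit of Clarkson (1995).

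## 4 A Borrowing Framework for Optimal Transport

### 4.1 Main Results

**Theorem 4.1.** *There is a randomized algorithm that uses $\widetilde O(n^2)$ operations and $\widetilde O(n)$ memory and, with probability at least $2/3$, returns $y\in Y$ with $G(y)\le\min_Y G+\varepsilon$.*

The success probability can be amplified by keeping the best of several runs, since $G$ can be evaluated to high precision in one pass.

**Corollary 4.2.** *For any $C,\mathbf r,\mathbf c,\gamma$ as in Sec. 2.1, one can find $\mathbf u,\mathbf v$ with $\|\nabla g(\mathbf u,\mathbf v)\|_1\le\varepsilon$, with probability at least $2/3$, using $n^2\,\mathrm{polylog}(n\gamma/\varepsilon)$ operations and $n\,\mathrm{polylog}(n\gamma/\varepsilon)$ memory.*

**Corollary 4.3.** *Consider a feasible minimum-cost flow instance with integer costs, capacities and demands of magnitude at most $U_0$. Each of the following succeeds with probability at least $2/3$.*

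1. *An optimal integer flow can be written to an output stream using $n^2\,\mathrm{polylog}(nU_0)$ operations and $n\,\mathrm{polylog}(nU_0)$ memory.*
2. *Suppose the arcs are partitioned between two parties who know the demands and share random bits. With $n\,\mathrm{polylog}(nU_0)$ bits of communication, each can learn its part of an optimal integer flow.*

### 4.2 Annealing with Loans

The algorithm keeps a dense flow $x$ that respects the capacities but may violate the demands. This flow is never stored. Each entry is recomputed by replaying $\Lambda^{O(1)}$ past updates.

The remaining demand is carried by an explicit list of *loans*. A loan $a$ is an artificial arc with an amount $z_a>0$, a base cost $c_a$ and an *interest* $\tau_a\ge0$. Its *price* per unit is $c_a+\tau_a$, while its slack $s_a$ refers to the base cost. A *root loan* uses a root arc, with $c_a=U$ and $\tau_a=0$. We maintain $\operatorname{div}x+\operatorname{div}z=b$ away from the root.

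The *residual network* $\mathcal R$ is the following linear network.

- For each original arc $e$, place breakpoints at $x_e$, at $x_e+2^{-j}(w_e-x_e)$ and at $x_e-2^{-j}x_e$, for $0\le j\le2\Lambda$.
- Each segment above $x_e$ gives a copy of $e$. Its capacity is the length of the segment, and its cost is the chord slope of $\phi_e$ on the segment.
- Each segment below $x_e$ likewise gives a reversed copy, with the negated slope.
- Each loan gives a reversed arc of capacity $z_a$ and cost $-(c_a+\tau_a)$. Flow on this arc repays the loan.

We measure the total violation of potentials $y$ by
$$B(y)=\sum_{e\in\mathcal R}w_e\,s_e^-(y).$$

> **Algorithm 1: Solve$(\phi,w,b,\varepsilon)$**
>
> 1. Set $x\gets0$, meet $b$ with root loans, and set $\Gamma\gets n^2U^2$.
> 2. Repeat L3–L7.
> 3. Call Improve$(\mathcal R,\Gamma)$ on the current residual network.
> 4. If it returns a flow $f$ and new loans, apply $f$ and add the new loans.
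> 5. If it returns potentials $y$, output $y$ when $\Gamma\le\varepsilon/4$. When $\Gamma>\varepsilon/4$, double every interest and set $\Gamma\gets(1-\Lambda^{-2})\Gamma$.
> 6. Reroute each loan of price above $2U$ through the root, as root loans.
> 7. Cancel directed cycles of loans until none remains.

**Interest and temperature (L5).** Loans can make a flow look cheaper than any feasible flow. Doubling the interest forces each loan out of the system before $\Gamma$ has fallen by a factor of two. The distortion therefore stays below the current accuracy.

All progress comes from L3. Let $W=2^{5\Lambda}$.

**Proposition 4.4.** *Let $\mathcal R$ be listable, with $|c_e|\le2U$ and total capacity at most $W$. Let $\varepsilon/8\le\Gamma\le n^2U^2$. Fix $y^*\in Y$, unknown to the algorithm, with $B(y^*)\le10\Gamma$. With probability at least $1-\Lambda^{-12}$, Improve uses $\widetilde O(n^2)$ operations and $\widetilde O(n)$ memory and returns one of two outputs. The first is $y\in Y$ with $B(y)\le\Gamma$. The second is a flow $0\le f\le w$ on $\mathcal R$ and a list of new loans with the following properties.*

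1. *Together, $f$ and the new loans form a circulation of cost at most $-2\Gamma\Lambda^{-8}$, where loans are charged their prices.*
2. *The new loans satisfy $\sum_a z_as_a^-(y^*)\le\Gamma\Lambda^{-10}$.*
3. *Each new loan is a root loan, or has $|c_a|\le2U$ and $\tau_a\ge\Gamma/(4W)$.*
4. *There are $n\Lambda^{O(1)}$ new loans. The flow $f$ has a description of $n\Lambda^{O(1)}$ numbers, from which $f_e$ is computed in $\Lambda^{O(1)}$ operations given the endpoints, cost and capacity of $e$. These exponents are absolute constants.*

### 4.3 Moving a Dense Flow with a Sampled Network

Set
$$\kappa=\Lambda^{-4},\quad \xi=\Lambda^{-5},\quad \delta=\Lambda^{-30},\quad \theta=\Lambda^{-35},\quad \nu=\frac{\Gamma}{n\Lambda^{60}}.$$
The possible interests are the numbers $\tau_\ell=(1+\xi)^\ell\,\Gamma/(4W)$, $\ell\ge0$, that are at most $5U$. There are $O(\Lambda^6)$ of them. For $e\in\mathcal R$, let
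$$p_{e,\ell}=\min(1,\ \delta w_e\tau_\ell/\nu).$$

Take a finite field of size $Q=2^{O(\Lambda)}$ larger than all arc labels, and let $t=2n\Lambda^2$. A random polynomial of degree less than $t$ assigns $t$-wise independent uniform values $\chi_e\in\{1,\dots,Q\}/Q$ to the arcs.

The *sampled network* $\mathcal N$ contains the root arcs. Whenever $\chi_e\le p_{e,\ell}$, it also contains a copy $(e,\ell)$ of $e$ with
$$\text{cost } c_e+\tau_\ell\qquad\text{and capacity } w_{e,\ell}=\max(\delta w_e,\ \nu/\tau_\ell).$$
Each copy has expected capacity at most $\delta w_e$. If $(e,\ell)$ is present, so are all copies of $e$ with higher interest. The network may still be dense, but fast multipoint evaluation makes it listable.

Given $y$, *class* $\ell$ consists of the arcs $e\in\mathcal R$ with $\tau_{\ell+1}\le-s_e(y)<\tau_{\ell+2}$. Each class splits into a *heavy group*, where $p_{e,\ell}=1$, and a *light group*, where $p_{e,\ell}<1$.

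> **Algorithm 2: Improve$(\mathcal R,\Gamma)$**
>
> 1. Draw $\mathcal N$. Set $f\gets0$ on $\mathcal R$ and $z\gets0$ on $\mathcal N$.
> 2. Perform L3–L7 for $1/\theta$ rounds.
> 3. Set $(z,y)\gets\mathrm{Relax}(\mathcal N,z,\mu)$ with $\mu=\xi\nu/8$.
> 4. If $B(y)\le\Gamma$, return $y$.
> 5. Choose a group $E$, of class $\ell$, that maximizes $\tau_\ell\,w(E)$.
> 6. If $E$ is heavy, transfer $\theta w_e$ units from $z_{e,\ell}$ to $f_e$ for each $e\in E$.
> 7. If $E$ is light, add $\theta w_e$ to $f_e$ for each $e\in E'$, defined below. Adjust $z$ so that $f+z$ is again a circulation.
> 8. Return $f$, and return the nonzero entries of $z$ as loans.

**The light step (L7).** Let $H=\{e\in E:\chi_e\le p_{e,\ell}\}$, viewed as an undirected multigraph. Partition it into expanders of conductance $\kappa$ (Fact 2 in Appx. A.1). Let $d(v)$ be the degree of $v$ within its part. Call $v$ *overloaded* if
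$$\sum_{e\in E,\ e\ni v}p_{e,\ell}>10\,d(v).$$
The set $E'$ consists of the arcs of $E$ that lie within one part and have no overloaded endpoint.

The imbalance is routed within the parts of $H$ by a maximum-flow computation, with at most
$$\bar q=\frac{10\theta\nu}{\delta\kappa\tau_\ell}$$
units per edge. Sending flow along $e$ increases $z_{e,\ell+3}$. Sending it against $e$ decreases $z_{e,\ell}$.

**Reusing the sample (L1–L2).** One round gains much less than the distortion that $\mathcal N$ can cause. However, this distortion is paid once, while the gains accumulate over all $1/\theta$ rounds.

### 4.4 Finding the Arcs That Matter

It remains to solve the sampled problem in L3. For a flow $z$ and a non-root arc $a$ of a linear network, define
$$\mathrm{gap}_a(z,y)=z_as_a^+(y)+(w_a-z_a)s_a^-(y).$$

**Proposition 4.5.** *Let $\mathcal N$ consist of the root arcs and a listable network with $|c_a|\le7U$ and $w_a\le W$. Let $2^{-2\Lambda}\le\mu\le2^{2\Lambda}$. Suppose that $z$ has $\widetilde O(n)$ nonzero entries, and that no flow with the same divergence is cheaper by more than $A\mu$, where $A=\widetilde O(n)$. With probability at least $1-2^{-\Lambda}$, Relax uses $\widetilde O(n^2)$ operations and $\widetilde O(n)$ memory and returns a flow $z'$ with the same divergence, and $y\in Y$, such that:*

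1. *$\mathrm{gap}_a(z',y)\le4\mu$ for every non-root arc.*
2. *$\mathrm{cost}(z')\le\mathrm{cost}(z)+n\Lambda^{13}\mu$.*
3. *The support gains at most $\Lambda^2(A+n\Lambda^{13})$ non-root arcs.*
4. *$y$ lies in a set of $2^{O(n\Lambda)}$ vectors that does not depend on the arcs of $\mathcal N$ or on $z$.*

Relax stores few arcs and must discover when an unstored arc becomes violated. It can afford to inspect each node only $\Lambda^{O(1)}$ times on average. To limit inspections, it attaches quadratic penalties to some stored arcs, which keep potential differences stable. Set
$$\eta=\Lambda^{-2},\quad h=\Lambda^3,\quad \alpha=\Lambda^{-6},\quad \beta=\Lambda^{-10},\quad \rho_k=2^{-k}\,\frac{9U}{\eta},\quad q_k=\frac{\mu}{\rho_k}.$$
The *levels* are $k=0,\dots,K$, where $K=O(\Lambda)$ is minimal with $2q_K>W$.

**Springs.** A stored arc is either *plain* or a *spring*. A level-$k$ spring has capacity $2q_k$, *stretch* $\sigma_a=1-z_a/q_k$ and *energy* $\mu\sigma_a^2/2$. It *snaps* and becomes plain when $|\sigma_a|\ge1/2$. Each spring also records a stretch, initially zero. When its stretch differs from the record by at least $\alpha$, the spring is *marked* and the record is updated.

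**Auxiliary graph.** A level-$k$ spring contributes its two directions, with weights $\pm(c_a-\rho_k\sigma_a)+\alpha\rho_k$. A plain arc contributes each direction whose residual capacity $r$ is at least $\mu/(9U)$, with weight $\pm c_a+\mu/r$. Here $\mu/\infty=0$. All weights are rounded up to multiples of $\iota$, the largest number $U2^{-j}\le\alpha\rho_K$ with $j\ge0$ an integer.

**Walks.** The springs of each level form a list, in order of creation. For the analysis, give each spring an independent state:

- *idle* with probability $1-\beta$;
- *swap* with probability $\beta(1-\eta)$;
- *stop* with probability $\beta\eta$.

The walk from node $v$ reads the list from newest to oldest. When it is at an endpoint of a non-idle spring, it *touches* that spring. It then crosses to the other endpoint in state swap, and halts permanently in state stop. Let $P_v$ be the law of its final position, and let $\pi_v(a)$ be the probability that it touches $a$.

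**Lemma 4.6.** *For one list of $m$ springs, the following hold.*

1. *$\pi_v(a)\le\beta$ and $\sum_v\pi_v(a)\le2\beta$.*
2. *Given a vector $\psi$ or a spring $a$, all values $\langle P_v,\psi\rangle$, or all values $\pi_v(a)$, can be computed in $O(n+m)$ operations.*
3. *Suppose $\mathrm{TV}(P_i,P_j)\le1/2$, and the walks from $i$ and $j$ each touch a set $Z$ of springs with probability at most $1/8$. Then an undirected path of at most $h$ springs joins $i$ to $j$ and avoids $Z$.*
4. *Suppose the list starts empty and each spring $(i,j)$ is appended when $\mathrm{TV}(P_i,P_j)\ge1/3$. After $D$ removals, the number of appends is at most $5n\Lambda/\beta+10\Lambda D$.*

**Scans.** To *scan* $v$, estimate $\mathrm{TV}(P_v,P_j)$ to relative error $0.1$, for every $j$ and every level. This uses Lemma 4.6(2) and Fact 4 with fresh randomness. Call $j$ *linked* to $v$ at a level if the estimate is at most $0.4$. Linked nodes have $\mathrm{TV}\le1/2$, and unlinked nodes have $\mathrm{TV}\ge1/3$.

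For each unstored arc $a$ at $v$, let $k$ be the first level at which its endpoints are unlinked or $w_a<2q_k$. The arc is *urgent* in either of two cases:
$$\text{(I)}\quad w_a\ge2q_k\ \text{ and }\ s_a(y)\le\eta\rho_k;\qquad\qquad \text{(II)}\quad w_a<2q_k\ \text{ and }\ s_a(y)\le-\rho_k.$$

**Insertions.** To *insert* an urgent arc, store it and send $q_k$ units along it. In case (I), this flow is placed on a new level-$k$ spring, and the remaining capacity $w_a-2q_k$ forms a parallel plain arc. In case (II), the arc is plain. If $k=0$, the flow returns through the root. Otherwise it returns in equal shares along $1/\alpha$ edge-disjoint paths, each consisting of at most $h$ springs of level $k-1$.

> **Algorithm 3: Relax$(\mathcal N,z,\mu)$**
>
> 1. Store the root arcs and the support of $z$ as plain arcs. Give every node a counter equal to $1$.
> 2. Repeat L3–L7.
> 3. In the auxiliary graph, find a simple negative cycle or the distances $y$ from the root.
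> 4. If there is a cycle, push around it the minimum of $\alpha q_k$ over its springs and $r$ over its plain arcs. Go to L7.
> 5. If all counters are below $1/8$, return the current flow and $y$.
> 6. Scan a node whose counter is at least $1/8$. Insert one urgent arc if there is one. Otherwise reset this counter to $0$.
> 7. Snap and mark springs as required.
>
> Whenever a spring $a$ is appended, marked or removed, add $\pi_v(a)$ to the counter of every node $v$. This probability is computed in the list that contains $a$.

Creating a spring costs only $O(\eta\mu)$, whereas a snap releases energy at least $\mu/8$. By Lemma 4.6(4), each snap permits only $O(\Lambda)$ further springs. Since $\eta\Lambda\ll1$, the snaps pay for the springs that replace them.

## 5 CONCLUSION

We have shown that high precision, nearly quadratic time and nearly linear memory can be achieved together for EOT and for separable convex-cost flows, even when the optimal plan is dense. The result is theoretical. The algorithm is randomized, its logarithmic exponents are large and unoptimized, and we report no experiments. Relax is also sequential. A practical version suited to GPUs, a deterministic version, and a running time nearly linear in the number of arcs for sparse inputs remain open.

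# Appendix

The proofs proceed from the innermost routine outward:

- Appx. A.1 states the results we import.
- Appx. A.2 and A.3 analyze Relax.
- Appx. A.4 analyzes Improve.
- Appx. A.5–A.7 prove the theorem and its corollaries.

## A Proofs

### A.1 Known Results

**Fact 1** (Haeupler et al., 2025, Thm. 1.1). Given a source in a digraph with $m$ arcs and integer weights of magnitude at most $M$, one can deterministically find all distances or a negative cycle in $O(m\log^8n\log(nM))$ time.

**Fact 2** (Saranurak & Wang, 2019). Given an undirected multigraph with $m$ edges and $\kappa\in(0,1)$, one can partition its nodes in $O(m\log^4m/\kappa)$ time so that the following hold with probability at least $1-m^{-3}$. Only $O(\kappa m\log^3m)$ edges join different parts. For each part $X$ and each $S\subset X$, at least $\kappa\min(d(S),d(X\setminus S))$ edges join $S$ to $X\setminus S$, where $d$ is the degree within $X$.

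**Fact 3** (Bellare & Rompel, 1994). Let $t\ge4$ be even, and let $X$ be a sum of $t$-wise independent variables in $[0,1]$. For $a>0$,
$$\Pr\big[|X-\mathbb EX|\ge a\big]\le8\left(\frac{t\,\mathbb EX+t^2}{a^2}\right)^{t/2}.$$

**Fact 4** (Indyk, 2006). Fix a vector $p$. The median of $|\langle p,\psi\rangle|$ over $O(\Lambda)$ independent vectors $\psi$ with independent standard Cauchy entries lies in $[0.9,1.1]\cdot\|p\|_1$ with probability at least $1-2^{-5\Lambda}$.

We also use dynamic trees and the $O(nm\log n)$ maximum-flow algorithm of Sleator & Tarjan (1983). Both need linear memory.

### A.2 Proof of Lemma 4.6

**Proof of the 1st statement.** The position of a walk on reaching $a$ is independent of the state of $a$, so $\pi_v(a)\le\beta$. For fixed states, swaps permute the nodes. Walks from different starting nodes that have not halted therefore occupy different nodes. At most two walks touch $a$, and they do so only if $a$ is non-idle. ∎

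**Proof of the 2nd statement.** Let $\mathbf e_i$ be the point mass at $i$. Appending $(i,j)$ changes only $P_i$ and $P_j$, according to
$$P_i'=(1-\beta)P_i+\beta(1-\eta)P_j+\beta\eta\,\mathbf e_i \tag{3}$$
and the symmetric formula. Taking inner products with $\psi$ gives a recursion with constant work per spring. To compute $\pi_v(a)$, start with $\beta$ at the endpoints of $a$ and zero elsewhere. Then apply the same recursion, without its last term, to the springs newer than $a$. ∎

**Proof of the 3rd statement.** Each touch is a stop with conditional probability $\eta$. A walk thus crosses more than $h/2$ springs with probability at most $(1-\eta)^{h/2}\le1/16$. Discard the walks that are this long or touch $Z$. This removes mass at most $3/16$ from each of $P_i$ and $P_j$.

Since $\sum_v\min(P_i(v),P_j(v))\ge1/2>3/8$, some remaining walk from $i$ and some remaining walk from $j$ end at the same node. Their union contains the required path. ∎

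**Proof of the 4th statement.** For a distribution $p$, let
$$S(p)=-\sum_v(p_v+1/n)\ln(p_v+1/n).$$
The entries of $\nabla S$ differ by at most $\ln(n+1)\le\Lambda$. Hence
$$|S(p)-S(p')|\le\Lambda\,\mathrm{TV}(p,p'). \tag{4}$$
The Bregman divergence of $-S$ is $2D_{\mathrm{KL}}\big(\frac{p+1/n}{2}\big|\frac{p'+1/n}{2}\big)$. By Pinsker's inequality it is at least $\mathrm{TV}(p,p')^2$. A Jensen gap is the weighted sum of the divergences to the mixture, so
$$S\big((1-\beta)p+\beta p'\big)\ge(1-\beta)S(p)+\beta S(p')+\beta(1-\beta)^2\,\mathrm{TV}(p,p')^2.$$
Together with (3) and (4), this shows that an append increases $\sum_vS(P_v)$ by at least
$$2\beta(1-\beta)^2/9-2\beta\eta\Lambda\ge\beta/5.$$

Removing $a$ leaves unchanged every walk that does not touch it. By (4) and the first statement, a removal decreases the sum by at most $2\beta\Lambda$. By (4), the sum stays within $n\Lambda$ of its initial value. The bound follows. ∎

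### A.3 Proof of Proposition 4.5

Assume that all estimates made in scans are accurate. Under this assumption we show that $\widetilde O(n^2)\le2^{3\Lambda}$ estimates are made. Fact 4 then bounds the failure probability by $2^{-\Lambda}$.

Let $\Phi$ be the cost of the current flow plus the energy of all springs. Changing the flow on a level-$k$ spring by $\Delta$ changes $\Phi$ by
$$(c_a-\rho_k\sigma_a)\Delta+\tfrac\mu2(\Delta/q_k)^2. \tag{5}$$

**Potentials.** The auxiliary weights are multiples of $\iota$ of magnitude $2^{O(\Lambda)}\iota$, so Fact 1 applies. When it returns distances, the root arcs force $y\in Y$. The entries of $y$ are multiples of $\iota$, which proves the fourth statement. Also $|s_a(y)|\le9U$ for every arc.

For non-root arcs, rounding at most doubles the tolerances $\alpha\rho_k$ and $\mu/r$, because $r\le W<2q_K$. The triangle inequalities for distances therefore give
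$$|s_a(y)-\rho_k\sigma_a|\le2\alpha\rho_k \tag{6}$$
for a level-$k$ spring, and $\mathrm{gap}_a\le2\mu$ for a non-root plain arc. A direction omitted from the auxiliary graph contributes at most $9Ur\le\mu$ to the gap.

By (6), a spring has $|s_a|\le\rho_k$, so its gap is also at most $2\mu$. Each arc of $\mathcal N$ is stored in at most two parts. Every stored non-root arc thus has gap at most $4\mu$.

**Cycle steps.** The amount $\Delta$ in L4 is finite, since a cycle of forward root arcs has positive weight. The cycle is negative before rounding as well. Use (5), $\rho_k=\mu/q_k$ and $\Delta\le\alpha q_k$. The decrease in $\Phi$ is at least
$$\frac{\alpha\mu}{2}\sum_{\text{springs}}\frac{\Delta}{q_k}+\mu\sum_{\text{plain}}\frac{\Delta}{r}\ \ge\ \frac{\alpha^2\mu}{2}, \tag{7}$$
where the sums run over the cycle.

**Insertions.** Let $k\ge1$. By minimality of $k$, the endpoints are linked at level $k-1$, and $w_a\ge2q_{k-1}=q_k$.

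Find the return paths one at a time by breadth-first search. At most $h/\alpha$ springs have been used at any point. A walk touches one of them with probability at most $\beta h/\alpha\le1/8$. Lemma 4.6(3) therefore supplies the next path.

Each spring on a return path changes its stretch by $2\alpha$. Evaluate the cost of the pushed circulation using slacks. By (5) and (6), the increase in $\Phi$ is at most
$$q_ks_a(y)+\frac h\alpha\Big(\alpha q_k\cdot2\alpha\rho_{k-1}+\tfrac\mu2(2\alpha)^2\Big)=q_ks_a(y)+6h\alpha\mu\le q_ks_a(y)+\eta\mu.$$
A new spring has zero energy.

If $k=0$, only case (I) can occur, since $\rho_0>9U$. The return through the root costs at most $4Uq_0\le\eta\mu$, so the same bound holds.

Thus case (I) raises $\Phi$ by at most $2\eta\mu$, and case (II) lowers it by at least $\mu/2$. No push changes the stretch of an existing spring by more than $2\alpha$, so all capacities are respected.

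**Counting the steps.** At any time, let $n_{\mathrm I}$ and $n_{\mathrm{II}}$ count the insertions of each type. Let $D$ count the snaps, and let $Z$ be the total decrease of $\Phi$ in cycle steps. Put $N=n\Lambda^{13}$.

Summing Lemma 4.6(4) over the levels gives $n_{\mathrm I}\le N+10\Lambda D$. A snap lowers $\Phi$ by at least $\mu/8$, and $20\eta\Lambda\le1/16$. Since energies are nonnegative,
$$-A\mu\ \le\ \Phi-\mathrm{cost}(z)\ \le\ N\mu-\frac{\mu D}{16}-\frac{\mu\,n_{\mathrm{II}}}{2}-Z, \tag{8}$$
where $z$ is the input flow. This proves the second statement. It also gives $D\le16(A+N)$ and $n_{\mathrm{II}}\le2(A+N)$, and hence the third statement.

By (7) and (8), there are $\widetilde O(n)$ cycle steps. The total variation of all stretches is at most
$$\frac{2Z}{\alpha\mu}+2h(n_{\mathrm I}+n_{\mathrm{II}})=\widetilde O(n).$$
Each mark requires variation at least $\alpha$, so there are $\widetilde O(n)$ marks. Each append, mark or removal adds at most $2\beta$ to the sum of the counters. Each reset removes at least $1/8$, so there are $\widetilde O(n)$ resets.

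Every step and every counter update takes $\widetilde O(n)$ operations, and only $\widetilde O(n)$ arcs are stored. This proves the resource bounds.

**Unstored arcs.** Let $a=(i,j)$ be unstored at termination, so its flow is zero. Each endpoint has had its counter reset. Consider the later of the last resets of $i$ and $j$. Let $y'$ be the potentials at that time, and let $k$ be the level assigned to $a$ by that scan. The arc was not urgent.

If $k=0$, then $w_a<2q_0$, because $s_a(y')\le9U=\eta\rho_0$. Its final gap is at most $18Uq_0\le\mu$.

Suppose $k\ge1$. Then $i$ and $j$ were linked at level $k-1$. Each counter has received less than $1/8$ since that scan.

Couple the walks in all later versions of this level's list by giving each spring a single state. Appending or removing a spring changes a walk only if the walk touches that spring in the list containing it. By a union bound over the counter increments, with probability at least $7/8$ the walk from $i$ never changes and touches no spring that is later marked or removed. The same holds for $j$.

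Apply Lemma 4.6(3) to the list at the time of the scan. It gives a path from $i$ to $j$ of at most $h$ springs that remain present and receive no further mark. Each of their stretches changes by less than $2\alpha$. By (6), each of their slacks changes by at most $6\alpha\rho_{k-1}$. Potential differences add along the path, so
$$|s_a(y)-s_a(y')|\le12h\alpha\rho_k\le\eta\rho_k.$$

If $w_a\ge2q_k$, then $s_a(y')>\eta\rho_k$, and the final gap is zero. Otherwise $s_a(y')>-\rho_k$, and the final gap is at most $2q_k\cdot2\rho_k=4\mu$. This proves the first statement. ∎

### A.4 Proof of Proposition 4.4

**Two properties of the sample.** Let
$$\widehat F=\sum_{(e,\ell)\in\mathcal N}w_{e,\ell}\,s_e^-(y^*).$$
Since $y^*$ is fixed, $\mathbb E\widehat F\le O(\Lambda^6)\,\delta B(y^*)$. By Markov's inequality,
$$\widehat F\le\Gamma\Lambda^{-10} \tag{9}$$
except with probability $O(\Lambda^{-14})$.

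Next, consider every light group defined by a vector $y$ from the set in Prop. 4.5(4). Consider also each subset of such a group obtained as follows: partition the nodes, delete some nodes, and keep the arcs within parts. This family has $2^{O(n\Lambda)}$ members and is fixed before $\chi$ is drawn.

For a member $T$ of class $\ell$, let $p(T)=\sum_{e\in T}p_{e,\ell}$. Let $X_T$ count its arcs with $\chi_e\le p_{e,\ell}$. Then $p(T)-1\le\mathbb EX_T\le p(T)$. Fact 3 with $a=\mathbb EX_T/4+8t$ has failure probability at most $8\cdot2^{-t}$. Since $t=2n\Lambda^2$, a union bound gives
$$|X_T-p(T)|\le p(T)/4+9t\quad\text{for all }T \tag{10}$$
except with probability $2^{-\Lambda}$. Assume (9) and (10) from now on.

**A lower bound on the cost.** Let $0\le f\le w$, and let $z$ be any flow on $\mathcal N$ such that $f+z$ is a circulation. Evaluating its cost with the slacks at $y^*$ gives
$$\mathrm{cost}(f+z)\ge-B(y^*)-\widehat F\ge-11\Gamma. \tag{11}$$
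Each round adds at most $\theta w$ to $f$, so $f\le w$ throughout.

We show by induction that each completed round lowers the cost. The cost at the start of a round is then at most zero. By (11), Prop. 4.5 applies with $A=11\Gamma/\mu=88n\Lambda^{65}$. Relax raises the cost by at most $\Gamma\Lambda^{-52}$ and leaves every copy with gap at most $\xi\nu/2$.

**The chosen group.** Suppose $B(y)>\Gamma$. Arcs with $s_e^-(y)<\tau_1$ contribute at most $\tau_1W\le\Gamma/2$ to $B(y)$. Since $s_e^-(y)\le4U$, every other arc belongs to a class $\ell$ with $\tau_{\ell+3}\le5U$. There are $O(\Lambda^6)$ groups, so the chosen group satisfies
$$\tau_\ell\,w(E)\ge\Gamma\Lambda^{-7}. \tag{12}$$

Let $e\in E$ have its copy $(e,\ell)$ in $\mathcal N$. This copy has slack at most $-\xi\tau_\ell$. The copy $(e,\ell+3)$ is also present and has slack at least $\xi\tau_{\ell+2}$. The gap bound gives
$$z_{e,\ell}\ge w_{e,\ell}-\frac{\nu}{2\tau_\ell}\ge\frac{w_{e,\ell}}2,\qquad w_{e,\ell+3}-z_{e,\ell+3}\ge\frac{\nu}{\tau_{\ell+3}}-\frac{\nu}{2\tau_{\ell+2}}\ge\frac{\nu}{3\tau_\ell}. \tag{13}$$
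So $\nu/(3\tau_\ell)$ units can be sent in either direction along $e$. Both copies have slack of magnitude at most $3\xi\tau_\ell$.

**Heavy groups.** Here every $e\in E$ is sampled, and $w_{e,\ell}=\delta w_e$. By (13) and $\theta\le\delta/2$, L6 is feasible. It lowers the cost by exactly $\theta\tau_\ell w(E)$.

**Light groups.** Let $M=p(E)=\delta\tau_\ell w(E)/\nu$. By (12), $M\ge n\Lambda^{23}$. Thus (10) gives $M/2\le|H|\le2M$. By (13), the arcs of $H$ are already in memory.

By Fact 2, at most $|H|/10$ edges join different parts. The overloaded nodes have total internal degree at most $2M/10$. Hence
$$X_{E'}\ge0.9|H|-M/5\ge M/4.$$
By (10), $p(E')\ge M/8$. Equivalently, $w(E')\ge w(E)/8$.

The added flow on $e\in E'$ is $\theta w_e=\theta\nu p_{e,\ell}/(\delta\tau_\ell)$. Its divergence sums to zero on each part. Since overloaded nodes were removed, the divergence at $v$ has magnitude at most
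$$\frac{10\theta\nu}{\delta\tau_\ell}\,d(v)=\kappa\bar q\,d(v).$$
By Fact 2, capacity $\bar q$ per edge covers the demand across every cut of every part. The max-flow min-cut theorem provides the routing in L7. It respects (13), because $\bar q=10\nu/(\Lambda\tau_\ell)$.

Evaluate the resulting circulation with the slacks at $y$. The cost falls by at least
$$\theta\tau_\ell\,w(E')-3\xi\tau_\ell\,\bar q\,|H|\ \ge\ \Big(\frac18-\frac{60}{\Lambda}\Big)\theta\tau_\ell\,w(E)\ \ge\ \frac{\theta\tau_\ell\,w(E)}{16}. \tag{14}$$

**The output.** In either case, a completed round lowers the cost by at least
$$\theta\Gamma\Lambda^{-7}/16-\Gamma\Lambda^{-52}\ge2\theta\Gamma\Lambda^{-8}.$$
This closes the induction. Summing over the rounds proves the first statement. The second follows from (9), since root arcs have nonnegative slack. The third holds by construction.

By (11) and (14), a light round has $\theta\nu M/(16\delta)\le12\Gamma$. It therefore adds at most $|H|=O(n\Lambda^{65})$ arcs to the support of $z$. Together with Prop. 4.5(3), this bounds the number of loans.

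To describe $f$, store $\Gamma$ and, for each round, the vector $y$, the class, the type of the group, the partition and the overloaded set. These data determine whether any given arc received flow in that round. This proves the fourth statement.

Each round uses one call to Relax, a constant number of passes over $\mathcal R$, and at most one decomposition and one maximum flow on $\widetilde O(n)$ edges. This gives the resource bounds. The failure probabilities of (9), of (10) and of the $O(\Lambda^{35})$ randomized subroutine calls sum to at most $\Lambda^{-12}$. ∎

### A.5 Proof of Theorem 4.1

Fix a minimizer $y^*$ of $G$ on $Y$. Define the Fenchel gap
$$\Psi(y)=\sum_e\big[\phi_e(x_e)+\phi_e^*(\partial_e y)-x_e\partial_e y\big]\ge0.$$
We track three quantities:
$$J=\sum_e\phi_e(x_e)+\sum_az_a(c_a+\tau_a),\qquad F=\sum_az_as_a^-(y^*),$$
$$\Theta=\Psi(y^*)+\sum_az_a\big(\tau_a+s_a^+(y^*)\big).$$
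Here $J$ is the total cost, $F$ is the distortion caused by loans, and $\Theta\ge0$ is our potential. The demands are met, so for every $y\in Y$,
$$J+G(y)=\Psi(y)+\sum_az_a\big(s_a(y)+\tau_a\big).\qquad\text{In particular,}\quad J+G(y^*)=\Theta-F. \tag{15}$$

**The residual network.** Let $\hat\phi_e\ge\phi_e$ be the piecewise linear interpolant of $\phi_e$ at its breakpoints. The chord slopes are nondecreasing. Hence applying a residual flow changes $J$ by at most the linear cost of that flow.

The segments of $e$ contribute to $B(y)$ the amount
$$\max_\Delta\big\{\Delta\,\partial_e y-\hat\phi_e(x_e+\Delta)+\phi_e(x_e)\big\}.$$
The same expression with $\phi_e$ in place of $\hat\phi_e$ is the contribution of $e$ to $\Psi(y)$, and it is at least as large. Each reversed loan contributes $z_a(s_a(y)+\tau_a)^+$ to $B(y)$. Therefore
$$B(y^*)\le\Theta. \tag{16}$$

For a converse, let $\Delta^*$ attain the maximum for $\phi_e$. If $|\Delta^*|\ge2^{-2\Lambda}U$, then some breakpoint lies between $x_e+\Delta^*/2$ and $x_e+\Delta^*$. By concavity, it achieves at least half of the maximum. Otherwise the maximum is at most $3U^22^{-2\Lambda}$. Summing over arcs and using (15),
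$$J+G(y)\le2B(y)+\varepsilon/8. \tag{17}$$

**L6 and L7.** Canceling a cycle only reduces amounts, so it increases neither $\Theta$ nor $F$. A loan of price above $2U$ contributes at least $z_a(2U-\partial_ay^*)$ to $\Theta$. Its replacement root loans contribute at most this amount to $\Theta$, and nothing to $F$. So L6 also increases neither quantity.

After L6, all prices lie in $[-2U,2U]$. After L7, the loans are acyclic, so each amount is at most $\|b-\operatorname{div}x\|_1\le3n^2U$.

**Induction over calls.** A *stage* is a maximal period with constant $\Gamma$. There are $O(\Lambda^3)$ stages, and $\Gamma\ge\varepsilon/8$ throughout. We claim that, as long as all calls to Improve succeed, we have $\Theta\le10\Gamma$ and each stage has at most $10\Lambda^8+1$ calls. Initially $\Theta\le5n^2U^2$.

Suppose the claim holds before some call. There have been $O(\Lambda^{11})$ earlier calls. By Prop. 4.4(4), there are $n\Lambda^{O(1)}$ loans, so $\mathcal R$ has total capacity at most $W$.

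Any $x_e$ can be recovered in $\Lambda^{O(1)}$ operations. Start from zero, and for each earlier call rebuild the segments of $e$, evaluate $f$ on them, and apply the result. Hence $\mathcal R$ is listable. With (16), all hypotheses of Prop. 4.4 hold.

Next we bound $F$. A non-root loan starts with interest at least $\varepsilon/(32W)$, and it is replaced by the time its interest exceeds $4U$. It therefore survives for $O(\Lambda)$ stages. Over this period $\Gamma$ falls by a factor of at most two. The amount of a loan never increases, so Prop. 4.4(2) gives
$$F\le O(\Lambda)\cdot(10\Lambda^8+1)\cdot2\Gamma\Lambda^{-10}\le\Gamma. \tag{18}$$

Suppose the call returns a flow. Then $J$ falls by at least $2\Gamma\Lambda^{-8}$, and $F$ rises by at most $\Gamma\Lambda^{-10}$. By (15), $\Theta$ falls by at least $\Gamma\Lambda^{-8}$. Since $\Theta\ge0$, this happens at most $10\Lambda^8$ times in a stage.

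Suppose instead that the call returns $y$. Then (15), (17) and (18) give
$$\Theta+\big(G(y)-G(y^*)\big)=J+G(y)+F\le4\Gamma. \tag{19}$$
Both terms on the left are nonnegative. If $\Gamma\le\varepsilon/4$, the output has the required accuracy. Otherwise, doubling the interests at most doubles $\Theta$, and $8\Gamma\le10(1-\Lambda^{-2})\Gamma$. This completes the induction.

Each call uses fresh randomness and, conditioned on the past, fails with probability at most $\Lambda^{-12}$. All $O(\Lambda^{11})$ calls therefore succeed with probability at least $2/3$.

L7 takes $\widetilde O(n^2)$ operations, since each cancellation removes a loan. Only the loans and the descriptions of past flows are kept between calls. Aborting whenever the resource bounds are exceeded makes those bounds unconditional. ∎

### A.6 Proof of Corollary 4.2

Replace $\mathbf r$ by $(1-\varepsilon/8)\mathbf r+\frac{\varepsilon}{8n}\mathbf 1$, and do the same for $\mathbf c$. This changes $\nabla g$ by at most $\varepsilon/2$ in $L_1$ norm. It suffices to reach error $\varepsilon/2$ for these marginals.

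Normalize a minimizer of (1) so that $\sum_je^{v_j^*}=1$. The row equations give $\log r_i\le u_i^*\le\log r_i+\gamma$. The column equations then give $\log c_j-\gamma\le v_j^*\le0$. All entries thus have magnitude at most $\gamma+\log(8n/\varepsilon)$.

Let $\zeta=\varepsilon^2/(128n^4)$. Define $\psi(x)=x\log x-x$ on $[\zeta,2]$, and extend it to $[0,\zeta]$ by its tangent. Give the arc from row $i$ to column $j$ capacity $2$ and cost $\gamma C_{ij}x+\psi(x)$. Set $b=(-\mathbf r,\mathbf c)$ and $y=(-\mathbf u,\mathbf v)$. A bound $U=O(\gamma+\log(n/\varepsilon))$ covers the data and the minimizer.

Let $\mathrm{ex}(t)$ equal $e^t$ for $t\le\log2$, continued by its tangent for larger $t$. Let $\bar g$ be (1) with $\mathrm{ex}$ in place of $\exp$. Since $\psi^*=\max(\zeta,\mathrm{ex})$,
$$\bar g\le G\le\bar g+n^2\zeta.$$
The optimal plan has entries at most $1$. Hence $(\mathbf u^*,\mathbf v^*)$ is also a stationary point, and so a global minimizer, of the convex function $\bar g$.

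Theorem 4.1 with accuracy $n^2\zeta$ returns a point where $\bar g-\min\bar g\le2n^2\zeta$. The gradient of $\bar g$ is $4n$-Lipschitz in the Euclidean norm. At this point, therefore,
$$\|\nabla\bar g\|_1^2\le2n\cdot8n\cdot2n^2\zeta=\varepsilon^2/4.$$
Each row sum of the matrix $\mathrm{ex}'(u_i+v_j-\gamma C_{ij})$ is then at most $3/2$. No entry equals $2$, so $\nabla g=\nabla\bar g$ at the returned point. ∎

### A.7 Proof of Corollary 4.3

**Proof of the 1st statement.** Let $\mathrm{OPT}$ be the optimal cost. Set
$$\omega=\frac1{4n^2U_0^2},\qquad \phi_e(x)=c_ex+\frac{\omega x^2}{2},\qquad U=n(U_0+1).$$
The quadratic terms sum to at most $1/8$.

At an optimal flow for these costs, the marginal costs have magnitude at most $U_0+1$ and form no negative residual cycle. Shortest-path distances thus give an unconstrained minimizer of $G$ that lies in $Y$.

Apply Theorem 4.1 with $\varepsilon=\omega/(64n^2U^2)$. Since $\nabla G$ is $(2n/\omega)$-Lipschitz, the result satisfies $\|\nabla G(y)\|_1\le1/(4U)$. Define
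$$x_e=\min\big(w_e,\ (\partial_ey-c_e)^+/\omega\big).$$
Then $\operatorname{div}x-b=\nabla G(y)$. By weak duality,
$$\langle c,x\rangle\le\sum_e\phi_e(x_e)=-G(y)+\langle\nabla G(y),y\rangle\le\mathrm{OPT}+3/8.$$

We round $x$ by cycle canceling, as in Kang & Payor (2015) and Assadi et al. (2022). Generate the arcs one at a time, keeping a forest of arcs with fractional flow. When a fractional arc closes a cycle, push flow in a direction that does not increase the cost until some arc becomes integral. Output and discard integral arcs. With dynamic trees, this takes $O(n^2\log n)$ operations and $O(n)$ memory, and it preserves the divergence.

At the end, consider a forest arc. Summing the divergence over one side of this arc in its tree shows that its flow is within $1/(4U)$ of an integer. Round every forest arc to that integer. The imbalance at each node is now an integer of magnitude at most $n/(4U)<1$, so it is zero. The cost is an integer not exceeding $\mathrm{OPT}+5/8$. The flow is therefore optimal. ∎

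**Proof of the 2nd statement.** Both parties simulate the algorithm with identical copies of its working memory and the same random bits. Each party can generate the residual arcs and sampled copies that come from its own input arcs. The loans are known to both.

Communication is needed in only two places.

- In a scan, each party announces one urgent arc or reports that it has none.
- In a round of Improve, the parties exchange their contributions to $B(y)$, to the group capacities, to the $n$ sums that define overloaded nodes, and to the divergence of the added flow.

The graph $H$ requires no communication, because its arcs are already stored. In total, $\widetilde O(n)$ numbers are sent.

These numbers have $\Lambda^{O(1)}$ bits. Indeed, the chord slopes of a quadratic are linear in the breakpoints. Within one call to Improve, every flow value is an integer combination of the numbers $\theta w_e$, $w_{e,\ell}$, $\alpha q_k$ and $\bar q$. Each call thus multiplies a common denominator of all flows and costs by at most $2^{\Lambda^{O(1)}}$, and there are $\Lambda^{O(1)}$ calls. The transmitted values have magnitude $2^{O(\Lambda)}$.

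For the rounding, the first party processes its arcs and sends its forest. The second party completes the procedure and returns the final values on that forest. ∎

---

*Additional reference.* S. C. Liu, Z. Song, H. Zhang, L. Zhang, T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. arXiv:2009.06106, 2020.
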